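# When a Double Net Suffices: Hierarchical Convergence for Variational Inequality Problems of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a solvable hierarchy of $k$ variational inequalities with continuous monotone operators $A_1,\dots,A_k$ on a separable Hilbert space, each posed on the solution set of the preceding one. Call an intermediate level $j$ *flat* if $A_j$ is paramonotone (for instance, inverse strongly monotone), its solution set is affine, and $A_{j+1}$ is sequentially weakly continuous. We construct a double net which converges hierarchically, in norm, to a solution whenever all intermediate levels are flat, however many there are. No error bound is assumed. For affine operators, such a net can be defined by a contraction. More generally, in infinite dimension, if $d$ prescribed levels out of a finite number $k$ are flat, then deterministic methods based on operator evaluations need exactly $k-d$ successive limits. The lower bound holds for affine problems with a unique solution. None of the three conditions defining a flat level can be omitted.

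## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *inverse strongly monotone* if this quantity is at least $\alpha\|Ax-Ay\|^2$ for a fixed $\alpha>0$. A monotone mapping is *paramonotone* [2] if

$$\langle Ax-Ay,x-y\rangle=0\quad\Longrightarrow\quad Ax=Ay.\tag{1.1}$$

Inverse strongly monotone mappings are paramonotone, whereas nonzero skew linear operators are not.

Yao, Liou, and Chen [1] solved the variational inequality for an inverse strongly monotone $A$ over the solution set $\mathrm{EP}(F,B)$ of an equilibrium problem. They used the net

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)(I-\lambda A)x_{s,t}\big]+(1-s)T_r(I-rB)x_{s,t},\tag{1.2}$$

where $f$ is a contraction and $T_r$ is the resolvent of the bifunction $F$. This net converges *hierarchically*: the iterated limit $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and is a solution. Such nets go back to Moudafi and Maingé [3] and Xu [4], who asked whether the limits can be taken jointly. Cianciaruso et al. [5] showed that in general they cannot.

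When the upper level is merely monotone, theorems about single sequences typically assume an error bound or a condition of Attouch–Czarnecki type [6], or give only subsequential convergence [7]. Shafiei et al. [8] treat three levels in $\mathbb R^n$ under bounded linear regularity, and more levels when the lower ones have a common minimizer. On the negative side, Zhang et al. [9] exclude uniform finite-time guarantees for zero-respecting methods, which does not exclude convergence. Neumann [10] showed that the one-level nonexpansive fixed point problem on the unit ball of $\ell^2$ is computationally equivalent to taking one limit.

The net (1.2) spends one limit on each of its two levels. We ask whether this is necessary, and when further levels can be added without further limits. Let $2\le k\le\infty$, and let $A_1,A_2,\dots$ be $k$ continuous monotone mappings of $H$ into itself. Put $S_0=H$ and

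$$S_j=\{x\in S_{j-1}:\langle A_jx,y-x\rangle\ge0\ \ \forall y\in S_{j-1}\}.\tag{1.3}$$

The problem is to find a point of $\Omega=\bigcap_jS_j$, which we also denote by $S_k$. It is *solvable* if $\Omega\ne\emptyset$.

**Definition 1.1.** A level $j$ with $1<j<k$ is *flat* if

- (C1) $A_j$ is paramonotone;
- (C2) $S_j$ is an affine subspace;
- (C3) $A_{j+1}$ maps weakly convergent sequences to weakly convergent sequences, with $A_{j+1}x_n\rightharpoonup A_{j+1}x$ whenever $x_n\rightharpoonup x$.

*Example 1.2.* The problem of [1] is the case $k=2$, $A_1=I-T_r(I-rB)$, $A_2=A$. There is no intermediate level, so no flatness is required.

*Example 1.3.* If all $A_j$ are affine, then (C2) and (C3) hold, and every inverse strongly monotone intermediate level is flat. This covers the successive minimization of $\|M_jx-c_j\|^2$ for arbitrary bounded linear operators $M_j$. Their ranges need not be closed, and the objectives may conflict.

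*Example 1.4.* Suppose that the problem is solvable and that all functions $\tau\mapsto\langle A_j(x+\tau v),v'\rangle$ are real analytic. Then every $S_j$ is affine. Indeed, if $S_{j-1}$ is affine, then $S_j=\{x\in S_{j-1}:A_jx\perp S_{j-1}-x\}$. This set is convex, and by analyticity it contains the line through each of its segments.

Hence all intermediate levels are flat when one successively minimizes $\|M_jx-c_j\|^2+\varphi_j(K_jx)$, where $K_j$ is compact linear and $\varphi_j$ is convex and analytic with Lipschitz gradient.

We prove that one double net solves (1.3), at any depth, when the problem is solvable and all intermediate levels are flat (Theorem 3.1). For finite $k$ and infinite-dimensional $H$, each flat level saves exactly one limit among all deterministic methods which evaluate the operators (Theorem 3.2). Each of (C1)–(C3) is needed (Proposition 3.3). The general net searches through a dense sequence, and we claim no rate for it. For affine operators we also give a net defined by a contraction (Theorem 3.4).

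The reason for the saving is that the *directions* of the sets $S_j$ at flat levels can be found without knowing their *positions*. The inner limit finds all the directions at once, and the outer limit finds the position.

*Remark 1.5.* Projection onto the null spaces of earlier levels is familiar from finite-dimensional task-priority control [11]. Our outer limit uses the standard argument for nonlinear Tikhonov regularization [12]. Counting successive limits is the idea of the solvability complexity index [13]. The use of Baire classes as an obstruction goes back to Vinokurov [14], and the adaptive choice of a basis in Conclusion 5 follows Nemirovsky [15].

## 2. Preliminaries

Fix a dense sequence $\{y_l\}_{l\ge1}$ in $H$, and let $\mathcal P$ be a class of solvable problems (1.3).

A *finite procedure* is a deterministic rule which repeatedly chooses $j$ and $x\in H$, using the previous answers, and receives the exact vector $A_jx$. On each problem in $\mathcal P$ it must stop after finitely many steps and return a point of $H$. We require neither continuity nor computability of the rule.

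A map $g:\mathcal P\to H$ has *height* $0$ if it is given by a finite procedure. It has *height at most* $h+1$ if it is the pointwise norm limit of a sequence of maps of height at most $h$. We say that $\mathcal P$ is *solved by $h$ limits* if some map of height at most $h$ assigns a solution to each problem.

Induction on $h$ gives the following closure rule. If $g_1,\dots,g_n$ have height at most $h$, then so do $A_jg_1$ and $\Gamma(g_1,\dots,g_n)$, for every continuous $\Gamma:H^n\to H$.

**Lemma 2.1** (see [16]). *Let $A:H\to H$ be continuous and monotone.*

1. *If $\langle Ay-a,y-x\rangle\ge0$ for all $y\in H$, then $a=Ax$.*
2. *Let $C$ be closed and convex, and let $x\in C$. Then $\langle Ax,y-x\rangle\ge0$ for all $y\in C$ if and only if $\langle Ay,x-y\rangle\le0$ for all $y\in C$.*
3. *For $c>0$, the map $(I+cA)^{-1}$ is defined on $H$ and nonexpansive. If $A^{-1}(0)\neq\emptyset$, it converges pointwise in norm to $P_{A^{-1}(0)}$ as $c\to\infty$.*

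By (2), each $S_j$ is closed and convex. When $S_j\ne\emptyset$, let

$$N_j=\{v\in H:S_j+\mathbb Rv=S_j\}$$

be its lineality space. This is a closed subspace, and $v\in N_j$ as soon as $S_j$ contains one line with direction $v$. In particular, $N_j\subset N_{j-1}$.

The next lemma is the analogue of a classical fact about convex functions which are affine along a line [17, Section 8].

**Lemma 2.2.** *Let $A:H\to H$ be continuous and monotone. Suppose that, for some $x$ and $v$, the number $\langle A(x+\tau v),v\rangle$ does not depend on $\tau\in\mathbb R$. Then there is $w\perp v$ such that*

$$A(y+\tau v)=Ay+\tau w,\qquad\langle Ay-Ay',v\rangle=-\langle w,y-y'\rangle\tag{2.1}$$

*for all $y,y'\in H$ and $\tau\in\mathbb R$. If $A$ is paramonotone, then $w=0$.*

*Proof.* Let $x_0,x_1\in x+\mathbb Rv$ and $\theta\in[0,1]$. Put $\bar x=(1-\theta)x_0+\theta x_1$ and $\bar a=(1-\theta)Ax_0+\theta Ax_1$. Since $\langle Ax_0-Ax_1,x_0-x_1\rangle=0$, we have, for all $y$,

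$$\langle Ay-\bar a,y-\bar x\rangle=(1-\theta)\langle Ay-Ax_0,y-x_0\rangle+\theta\langle Ay-Ax_1,y-x_1\rangle\ge0.$$

Lemma 2.1(1) gives $A\bar x=\bar a$. Thus $A(x+\tau v)=Ax+\tau w$ for some $w$, and $w\perp v$ by hypothesis. Monotonicity between $y$ and $x+\tau v$ now reads

$$\langle Ay-Ax,y-x\rangle-\tau\big[\langle Ay-Ax,v\rangle+\langle w,y-x\rangle\big]\ge0\qquad\forall\tau\in\mathbb R.$$

The bracket must vanish, which proves the second identity in (2.1). Consequently,

$$\langle Ay'-(Ay+\tau w),\,y'-(y+\tau v)\rangle=\langle Ay'-Ay,y'-y\rangle\ge0\qquad\forall y',$$

and Lemma 2.1(1) gives the first identity. The last assertion follows from (1.1) and $w\perp v$. $\square$

**Lemma 2.3.** *Suppose that $S_j\ne\emptyset$. Then $N_j=N_{j-1}\cap G^\perp$ for each of the following choices:*

1. *$G=A_j(S_{j-1})$;*
2. *$G=\{A_jy-A_j0:y\in N_{j-1}\}$, provided that $S_{j-1}$ is affine;*
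3. *$G=\{A_jy-A_j0:y\in H\}$, provided that $A_j$ is paramonotone.*

*Proof.* Write $A=A_j$, and fix $z\in S_j$ and $v\in N_{j-1}$. Every $x\in S_j$ satisfies $\langle Ax,v\rangle=0$, because $x\pm v\in S_{j-1}$.

If $v\in N_j$, or if $v\perp G$ in case (1), then Lemma 2.2 applies with $x=z$. If $v\perp G$ in case (2) or (3), it applies with $x=0$. In proving that $v\in N_j$ is equivalent to $v\perp G$, we may therefore assume (2.1). For $y\in S_{j-1}$,

$$\langle A(z+\tau v),y-z-\tau v\rangle=\langle Az,y-z\rangle+\tau\langle w,y-z\rangle.$$

Hence $v\in N_j$ if and only if $w\perp S_{j-1}-z$.

By the second identity in (2.1), this is equivalent to $v\perp G$ in case (1). The same holds in case (2), where $S_{j-1}-z=N_{j-1}$. In case (3) we have $w=0$, and both statements are true. $\square$

**Lemma 2.4.** *Let $N$ be the orthogonal complement of a family $\{g_{il}:1\le i\le j,\ l\ge1\}$, and put*

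$$R_j^n=\Big(I+n\sum_{i\le j}\sum_{l\le n}\langle\,\cdot\,,g_{il}\rangle g_{il}\Big)^{-1}.\tag{2.2}$$

*Then $\|R_j^nx\|\ge\|P_Nx\|$ and $R_j^nx\to P_Nx$ for every $x\in H$.*

*Proof.* The operator $R_j^n$ is self-adjoint, has norm at most one, and is the identity on $N$. It therefore leaves $N^\perp$ invariant, which gives the inequality. If $n\ge l$ and $v=R_j^ng_{il}$, then $\|v\|^2+n\langle v,g_{il}\rangle^2\le\langle v,g_{il}\rangle$, so $\|v\|^2\le1/(4n)$. Thus $R_j^n\to0$ pointwise on the span of the $g_{il}$, and hence on its closure $N^\perp$. $\square$

Finally, let $\mathcal C=\{0,1\}^{\mathbb N}$ be the Cantor space. The class $\Pi^0_0$ consists of its clopen subsets. The class $\Sigma^0_{p+1}$ consists of countable unions of $\Pi^0_p$ sets, and $\Pi^0_{p+1}$ of their complements.

**Lemma 2.5.**

1. *For each $p\ge1$, some $\Sigma^0_p$ subset of $\mathcal C$ is not $\Pi^0_p$.*
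2. *If $\phi:\mathcal C\to\mathbb R$ is an $h$-fold iterated pointwise limit of continuous functions, then each set $\{\phi\ge c\}$ is $\Pi^0_{h+1}$.*
3. *Every $\Sigma^0_{p+1}$ set is the union of a sequence of pairwise disjoint, possibly empty, $\Pi^0_p$ sets.*

*Proof.* For (1) and (2), see [18, Sections 22 and 24]. Assertion (3) is clear for $p=0$. For $p\ge1$, write a union of $\Pi^0_p$ sets $E_i$ as the disjoint union of the sets $E_i\setminus\bigcup_{l<i}E_l$. Then decompose the complement of $\bigcup_{l<i}E_l$, which is $\Sigma^0_p$, by induction. $\square$

## 3. Main Results

We begin with the double net. Fix an anchor $u\in H$, and write $a^+=\max\{a,0\}$ and $\chi(a)=\min\{1,a^+\}$.

Let $z_l^n$ be the first term $y_i$ of the dense sequence with $\|y_i+nA_1y_i-y_l\|\le1/n$. By Lemma 2.1(3), such a term exists and lies within $1/n$ of $(I+nA_1)^{-1}y_l$. Define $R_j^n$ by (2.2) with $g_{il}=A_iy_l-A_i0$, and put

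$$\begin{aligned}\Psi_n(x)={}&\sum_{l\le n}2^{-l}\Big[\chi\big(\langle y_l-z_l^n,x-z_l^n\rangle\big)+\chi\big(\langle A_2z_l^n,x-z_l^n\rangle\big)\Big]\\&+\sum_{1<j<k,\ j\le n}2^{-j}\chi\big(\|R_j^nA_{j+1}x\|\big).\end{aligned}\tag{3.1}$$

For $t\in(0,1)$, let $\Phi_{n,t}(x)=\Psi_n(x)+t\|x-u\|^2$ and $\mu_{n,t}=\min_{i\le n}\Phi_{n,t}(y_i)$. The net is an average of approximate minimizers:

$$x_{n,t}=\frac{\sum_{i\le n}\theta_i^{n,t}y_i}{\sum_{i\le n}\theta_i^{n,t}},\qquad\theta_i^{n,t}=2^{-i}\big(\mu_{n,t}+t^2-\Phi_{n,t}(y_i)\big)^+.\tag{3.2}$$

The denominator is at least $2^{-n}t^2$. Each $x_{n,t}$ is given by a finite procedure.

**Theorem 3.1.** *Let $2\le k\le\infty$, and let the $A_j$ be continuous monotone mappings on a separable Hilbert space $H$. Suppose that $\Omega\ne\emptyset$ and that every level $j$ with $1<j<k$ is flat. Then the net (3.2) converges hierarchically to $P_\Omega u$. That is, $x_t=\lim_{n\to\infty}x_{n,t}$ exists in norm for each $t\in(0,1)$, and $x_t\to P_\Omega u$ in norm as $t\to0$.*

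**Theorem 3.2.** *Let $H$ be separable and infinite dimensional, $2\le k<\infty$, and $J\subset\{2,\dots,k-1\}$. The class of solvable problems (1.3) in which every level $j\in J$ is flat is solved by $k-|J|$ limits, and by no fewer.*

*Fewer limits do not suffice even for the subclass in which all operators are affine with Lipschitz constants bounded by an absolute constant, $A_1$ and $A_k$ are gradients of least squares objectives, and the solution is unique and has norm at most $2$.*

The proofs are divided into seven conclusions. The first three treat a slightly more general situation, which is needed for Theorem 3.2.

Let $1\le p<m\le k$, let $S_m\ne\emptyset$, and let all levels $p<j<m$ be flat. Suppose that we are given

- vectors $z_l^n$ converging to $z_l:=P_{S_p}y_l$ as $n\to\infty$;
- for $p<j<m$, operators $R_j^n$ of the form (2.2) whose generating family has orthogonal complement $N_j$.

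Define $\Psi_n$ by (3.1), with $A_{p+1}$ in place of $A_2$ and $p<j<m$ in place of $1<j<k$. Define $x_{n,t}$ by (3.2). Finally, put

$$\Psi(x)=\sum_{l\ge1}2^{-l}\Big[\chi\big(\langle y_l-z_l,x-z_l\rangle\big)+\chi\big(\langle A_{p+1}z_l,x-z_l\rangle\big)\Big]+\sum_{p<j<m}2^{-j}\chi\big(\|P_{N_j}A_{j+1}x\|\big),$$

$$\Phi_t(x)=\Psi(x)+t\|x-u\|^2,\qquad\mu_t=\inf_H\Phi_t,\qquad Z_t=\{x:\Phi_t(x)\le\mu_t+t^2\}.$$

*Conclusion 1.* The function $\Psi$ is continuous and sequentially weakly lower semicontinuous, and $\Psi^{-1}(0)=S_m$.

*Proof.* Both series converge uniformly and have continuous terms. The terms of the first are weakly continuous. Those of the second are sequentially weakly lower semicontinuous by (C3).

By density, the inequalities $\langle y_l-z_l,x-z_l\rangle\le0$ hold for all $l$ exactly when $\langle y-P_{S_p}y,x-P_{S_p}y\rangle\le0$ for all $y$. This is true for $x\in S_p$, and the choice $y=x$ shows that it forces $x\in S_p$.

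The points $z_l$ are dense in $S_p$. By Lemma 2.1(2), the first series therefore vanishes exactly on $S_{p+1}$.

For $p<j<m$, the set $S_j$ is affine. A point $x\in S_j$ thus belongs to $S_{j+1}$ exactly when $P_{N_j}A_{j+1}x=0$. Induction on $j$ completes the proof. $\square$

*Conclusion 2.* For each $t\in(0,1)$, the sequence $x_{n,t}$ converges in norm to a point $x_t$ in the closed convex hull of $Z_t$.

*Proof.* The first sum in $\Psi_n$ converges uniformly on bounded sets to the first series in $\Psi$. By Lemma 2.4, each term of the second sum converges pointwise to the corresponding term of $\Psi$ and is no smaller than it. The omitted terms contribute at most $2^{-n}$. Hence $\Psi_n\to\Psi$ pointwise, and

$$\liminf_{n\to\infty}\ \inf_{x\in D}\big(\Psi_n(x)-\Psi(x)\big)\ge0\quad\text{for every bounded set }D.\tag{3.3}$$

Since $0\le\Psi_n\le3$, every $y_i$ with $i\le n$ and $\theta_i^{n,t}>0$ satisfies

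$$t\|y_i-u\|^2\le\Phi_{n,t}(y_1)+t^2\le4+t\|y_1-u\|^2.$$

These points, which include the minimizers defining $\mu_{n,t}$, lie in a bounded set independent of $n$. So (3.3) gives $\liminf_n\mu_{n,t}\ge\mu_t$. Pointwise convergence and continuity give $\limsup_n\mu_{n,t}\le\inf_i\Phi_t(y_i)=\mu_t$. It follows that, for each $i$,

$$\theta_i^{n,t}\longrightarrow\theta_i^t:=2^{-i}\big(\mu_t+t^2-\Phi_t(y_i)\big)^+.$$

Some $\theta_i^t$ is positive, and $\theta_i^t>0$ implies $y_i\in Z_t$. Since $0\le\theta_i^{n,t}\le2^{-i}t^2$ for $i\le n$, dominated convergence yields $x_{n,t}\to\sum_i\theta_i^ty_i/\sum_i\theta_i^t$. $\square$

*Conclusion 3.* As $t\to0$, the net $x_t$ converges in norm to $x^*=P_{S_m}u$.

*Proof.* Let $t_\nu\to0$ and $v_\nu\in Z_{t_\nu}$. Since $\Psi(x^*)=0$,

$$\Psi(v_\nu)+t_\nu\|v_\nu-u\|^2\le t_\nu\|x^*-u\|^2+t_\nu^2.$$

Thus $\Psi(v_\nu)\to0$ and $\limsup\|v_\nu-u\|\le\|x^*-u\|$. By Conclusion 1, every weak cluster point of $\{v_\nu\}$ lies in $S_m$. Its distance from $u$ is at most $\|x^*-u\|$, so it equals $x^*$.

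Hence $v_\nu\rightharpoonup x^*$ and $\|v_\nu-u\|\to\|x^*-u\|$, which gives $v_\nu\to x^*$. We have shown that $\sup_{v\in Z_t}\|v-x^*\|\to0$. The assertion now follows from Conclusion 2. $\square$

*Proof of Theorem 3.1.* Take $p=1$ and $m=k$. We have $z_l^n\to P_{S_1}y_l$ by Lemma 2.1(3). Apply Lemma 2.3(2) at level $1$ and Lemma 2.3(3) at the flat levels. This shows that, for $j<k$, the space $N_j$ is the orthogonal complement of $\{A_iy_l-A_i0:i\le j,\ l\ge1\}$. Conclusions 1–3 therefore apply. $\square$

We turn to Theorem 3.2, and put $h=k-|J|$.

*Conclusion 4.* The class in Theorem 3.2 is solved by $h$ limits.

*Proof.* Let $1=p_1<\dots<p_h=k$ be the levels outside $J$. We prove the following by induction on $q\le h$.

(i) For each $u\in H$, the map assigning $P_{S_{p_q}}u$ to a problem has height at most $q$.

(ii) If $q<h$ and $j<p_{q+1}$, there are maps $g_{jl}$ of height at most $q-1$ with $N_j=N_{j-1}\cap\{g_{jl}:l\ge1\}^\perp$.

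For $q=1$, both statements follow as in the proof of Theorem 3.1.

Assume them for some $q<h$, and take $p=p_q$ and $m=p_{q+1}$. By (i), we can write $z_l=\lim_nz_l^n$ with $z_l^n$ of height at most $q-1$. Form the operators $R_j^n$ from the vectors in (ii). Then $x_{n,t}$ is a continuous function of finitely many vectors $z_l^n$, $A_{p+1}z_l^n$, $g_{jl}$, and $A_{j+1}y_i$. By the closure rule, it has height at most $q-1$. Conclusions 2 and 3, with $t$ running through a null sequence, give (i) for $q+1$.

It remains to extend (ii) when $q+1<h$. At level $m$ there are two cases.

- If $m-1=p$, take $g_{ml}=A_mz_l$ and use Lemma 2.3(1).
- Otherwise level $m-1$ is flat. Take $g_{ml}=A_mP_{N_{m-1}}y_l-A_m0$ and use Lemma 2.3(2). Here $P_{N_{m-1}}y_l=\lim_nR_{m-1}^ny_l$.

In both cases $g_{ml}$ has height at most $q$. At the flat levels $m<j<p_{q+2}$, take $g_{jl}=A_jy_l-A_j0$, which has height $0$. $\square$

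For the lower bound, consider problems $(A_j^\omega)_j$ on $\ell^2$ indexed by $\omega\in\mathcal C$. Call such a family *local* if, for every $j$ and every finitely supported $x$, the vector $A_j^\omega x$ is finitely supported and is a locally constant function of $\omega$. A *copy* of a problem has the operators $UA_j^\omega U^{-1}$, where $U$ is a linear isometry of $\ell^2$ onto $H$.

*Conclusion 5.* Let a local family have unique solutions $x^\omega$. If the class of all its copies is solved by $q$ limits, then $\{\omega:\|x^\omega\|^2\ge2\}$ is $\Pi^0_{q+1}$.

*Proof.* A map of height at most $q$ is built from countably many finite procedures. For each $l$, add a procedure which just evaluates $A_1y_l$. Interleave all these procedures in a fixed order which gives each of them infinitely many turns. At its turn, a procedure makes its next query unless it has stopped.

Fix $\omega$. We answer the queries while building an orthonormal list $u_1,u_2,\dots$ in $H$, finite at each stage. Suppose that $A_jx$ is requested.

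1. If $x$ is outside the span of the current list, append its normalized orthogonal component.
2. Write $x=\sum_ia_iu_i$ and compute the finitely supported vector $b=A_j^\omega a$.
3. Extend the list, by Gram–Schmidt applied to $\{y_l\}$, until its indices cover the support of $b$. Return $\sum_ib_iu_i$.

Every $y_l$ is eventually queried, so the list becomes an orthonormal basis of $H$. It defines an isometry $U_\omega$, and all answers are correct for the corresponding copy. In particular, every procedure stops.

By locality and induction, the list and all answers after any fixed number of turns are locally constant in $\omega$. Hence the output of each procedure is locally constant in $\omega$. The iterated limit of these outputs is $U_\omega x^\omega$. Thus $\omega\mapsto\|x^\omega\|^2$ is a $q$-fold iterated limit of continuous functions, and Lemma 2.5(2) applies. $\square$

A *chain* is a copy of $\ell^2$ with coordinates $\xi_0,\xi_1,\dots$. We use the quadratic form

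$$Q(\xi)=\sum_{n\ge0}(\xi_n-2\xi_{n+1})^2.$$

Its zero set is $\mathbb Re$, where $e=(2^{-n})_{n\ge0}$ and $\|e\|^2=4/3$. A countable orthogonal sum of chains is identified with $\ell^2$ by numbering its coordinates.

*Conclusion 6.* Let $p\ge1$ and let $E$ be $\Pi^0_p$. There is a local family of $p$-level problems on a sum of chains, one of them distinguished, such that $S_p=\mathbb Re$ in the distinguished chain if $\omega\in E$, and $S_p=\{0\}$ otherwise. The operator $A_1^\omega$ is the gradient of a nonnegative quadratic form, the other operators are linear and skew, and all norms are bounded by an absolute constant.

*Proof.* For $p=1$, write $E=\bigcap_nC_n$ with $C_n$ clopen. On one chain, take the gradient of

$$Q(\xi)+\sum_{n:\ \omega\notin C_n}\xi_n^2.$$

Now let $E$ be $\Pi^0_{p+1}$. Write its complement as a disjoint union of $\Pi^0_p$ sets $E_i$, $i\ge0$. Form the orthogonal sum of their families, and let $\eta_i$ be the initial coordinate of the $i$th distinguished chain. Add a new distinguished chain $\xi$, which enters the first level through $Q$ and does not enter levels $2,\dots,p$. Define

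$$\langle A_{p+1}x,x'\rangle=\sum_{i\ge0}(\xi_i\eta_i'-\eta_i\xi_i').$$

This operator is skew, has norm one, and preserves finite support. The solution sets of the first $p$ levels decompose along the orthogonal sum.

If $\omega\in E$, then $S_p$ is the line $\mathbb Re$ in the new chain. A skew form vanishes on a line, so $S_{p+1}=S_p$.

If $\omega\in E_i$, then $S_p$ is the plane spanned by the vectors $e$ of the new chain and of the $i$th distinguished chain. The form takes the value $2^{-i}$ on this pair. It is therefore nondegenerate on $S_p$, and $S_{p+1}=\{0\}$. $\square$

*Conclusion 7.* The subclass in Theorem 3.2 is not solved by $h-1$ limits.

*Proof.* Choose a $\Sigma^0_h$ set $E$ which is not $\Pi^0_h$. Write it as a disjoint union of $\Pi^0_{h-1}$ sets $E_i$, $i\ge0$. Form the sum of their families from Conclusion 6, with coordinates $\eta_i$ as before. Add a chain $\xi$ which enters the first level through

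$$Q(\xi)+(\xi_0-1)^2,\tag{3.4}$$

so that $\xi=e$ on $S_1$. At level $h$, take the gradient of $\sum_i(2^{-i}\eta_i-\xi_i)^2$. The resulting family is local.

On $S_{h-1}$ the last objective equals $\sum_i4^{-i}(\eta_i-1)^2$. If $\omega\notin E$, then $S_{h-1}$ is a single point, of squared norm $4/3$. If $\omega\in E_i$, then $S_{h-1}$ is a line. The unique minimizer on it has $\eta_i=1$ and squared norm $8/3$.

Thus $E=\{\omega:\|x^\omega\|^2\ge2\}$. Insert zero operators at the positions in $J$ to obtain $k$ levels. The inserted levels are flat, and all copies of these problems belong to the subclass. If $h-1$ limits sufficed, Conclusion 5 would make $E$ a $\Pi^0_h$ set, a contradiction. $\square$

Conclusions 4 and 7 prove Theorem 3.2. Next we show that Definition 1.1 contains no superfluous condition.

**Proposition 3.3.** *Let $H$ be separable and infinite dimensional, and let $k=3$. Choose any two of (C1)–(C3). The class of solvable problems whose second level satisfies these two conditions is not solved by two limits.*

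*Proof.* If (C1) is omitted, use the affine problems of Theorem 3.2 with $J=\emptyset$.

For the other cases, take a $\Sigma^0_3$ set $E$ which is not $\Pi^0_3$. Write it as a disjoint union of $\Pi^0_2$ sets $E_i$, $i\ge1$. Write the complement of each $E_i$ as a disjoint union of closed sets $E_{il}$, $l\ge1$.

Let $x$ range over the sum of a chain $\xi$ carrying (3.4) and the one-level families for the sets $E_{il}$. Denote the initial coordinates of the latter by $\eta_{il}$, and the component of $x$ in the chains with first index $i$ by $x^{(i)}$. Fix an injective numbering $n(i,l)$ of the pairs, and put

$$d_{il}=2^{-n(i,l)}\eta_{il}-2^{-i}\xi_{n(i,l)},\qquad\varphi(x)=\sum_{i,l}d_{il}^2.$$

On $S_1$ we have $d_{il}=2^{-n(i,l)}(\eta_{il}-2^{-i})$. Hence $\varphi$ has a unique minimizer $\bar x$ on $S_1$, with $\eta_{il}=2^{-i}$ if $\omega\in E_{il}$ and $\eta_{il}=0$ otherwise. Therefore

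$$\|\bar x^{(i)}\|=2^{-i}\|e\|\big(1-\mathbf 1_{E_i}(\omega)\big),\qquad\tfrac43\le\|\bar x\|^2\le\tfrac{16}9.\tag{3.5}$$

*Omitting (C2).* Add chains $\zeta^{(i)}$ which enter the first level through $Q$. At levels two and three, take the gradients of

$$\varphi+\sum_{i,l}\Big[\big(d_{il}+2^{-i}\zeta^{(i)}_{n(i,l)}\big)^+\Big]^2\qquad\text{and}\qquad\sum_i\big(2^{-i}\zeta_0^{(i)}-\xi_i\big)^2.$$

Then $A_2$ is a Lipschitz gradient of a convex function, hence inverse strongly monotone [16], and $A_3$ is linear.

The added terms vanish at $(\bar x,0)$. So $S_2$ consists of the points of $S_1$ with $x=\bar x$ and $\zeta_0^{(i)}\le\mathbf 1_{E_i}(\omega)$ for all $i$. The third level selects $\zeta_0^{(i)}=\mathbf 1_{E_i}(\omega)$. The solution is unique, with squared norm $\|\bar x\|^2+\frac43\mathbf 1_E(\omega)$.

*Omitting (C3).* Take $A_2=\nabla\varphi$, and add scalar coordinates $\zeta_i$ which do not enter the first two levels. Then $S_2=\{\bar x\}\times\ell^2$, and (C1) and (C2) hold.

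For vectors or scalars, let $\sigma(v)=\sqrt{1+\|v\|^2}-1$. Put $\gamma_i=\sigma(2^{-i}e)\le4^{-i}$, and let $A_3$ be the gradient of

$$\psi(x,\zeta)=\|x\|^2+\sum_i\sigma\big(\gamma_i\zeta_i-2^i\gamma_i\xi_i+\sigma(x^{(i)})\big).$$

We have $\|\nabla\sigma\|\le1$ and $0\le\nabla^2\sigma\le I$. The summands depend on disjoint groups of variables, vanish at zero together with their gradients, and have Hessians of norm at most $4$. The $i$th summand becomes convex after adding $\|x^{(i)}\|^2$. Thus $\psi$ is convex, and its gradient is Lipschitz and preserves finite support.

By (3.5), the $i$th summand equals $\sigma\big(\gamma_i(\zeta_i-\mathbf 1_{E_i}(\omega))\big)$ on $S_2$. The solution is unique, with squared norm $\|\bar x\|^2+\mathbf 1_E(\omega)$.

Both families are local, and in both the squared norm of the solution is at least $2$ exactly on $E$. Conclusion 5 excludes two limits. $\square$

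For affine operators, the search in (3.2) can be replaced by a contraction. Let $k<\infty$ and $A_jx=L_jx-b_j$, with $L_j$ bounded, linear, and monotone. Put $B_0=0$ and $B_j=L_1+\dots+L_j$. For $s>0$, define

$$V_j^s=s(sI+B_j)^{-1},\qquad G_sx=\sum_{j=1}^kL_j^*(V_{j-1}^s)^*V_{j-1}^sA_jx.$$

Let $f$ be a $\rho$-contraction, and choose $\lambda>0$ with $\lambda\sum_j\|L_j\|^2\le1$. The linear part of $\lambda G_s$ is self-adjoint and lies between $0$ and $I$, so $I-\lambda G_s$ is nonexpansive. For $t\in(0,1)$, the equation

$$x_{s,t}=tf(x_{s,t})+(1-t)(x_{s,t}-\lambda G_sx_{s,t})\tag{3.6}$$

therefore has a unique solution.

**Theorem 3.4.** *In this affine setting, suppose that $\Omega\ne\emptyset$ and that $A_2,\dots,A_{k-1}$ are paramonotone. Then $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and is the unique $x^*\in\Omega$ such that*

$$\langle(I-f)x^*,x-x^*\rangle\ge0\qquad\forall x\in\Omega.\tag{3.7}$$

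*If also $A_jx^*\in B_{j-1}(H)$ for $2\le j\le k$, as happens when these ranges are closed, then $x_{t,t}\to x^*$ in norm as $t\to0$.*

*Proof.* The unique solution of (3.7) is the fixed point $x^*$ of $P_\Omega f$.

A bounded monotone linear operator has the same kernel as its adjoint. Lemma 2.3 thus gives $N_j=\bigcap_{i\le j}\ker L_i$ for $j<k$. If $B_jv=0$, then $\langle L_iv,v\rangle=0$ for all $i\le j$. Paramonotonicity gives $L_iv=0$ for $2\le i\le j$, and then $L_1v=0$. Hence $\ker B_j=\ker B_j^*=N_j$.

By Lemma 2.1(3), both $V_j^s$ and its adjoint converge pointwise to $V_j^0:=P_{N_j}$. Use these limits to define $G_0$ and $x_{0,t}$. The contraction estimate for (3.6) gives the inner limit:

$$\|x_{s,t}-x_{0,t}\|\le\frac{\lambda}{(1-\rho)t}\|G_sx_{0,t}-G_0x_{0,t}\|\longrightarrow0.$$

For $s\ge0$, put $D_sx=(V_{j-1}^sA_jx)_{j\le k}\in H^k$. Since all $S_j$ are affine, $\Omega=D_0^{-1}(0)$. Also $\|D_0x\|\le\|D_sx\|$, because $P_{N_j}V_j^s=P_{N_j}$. Moreover,

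$$\langle G_sx,x-x^*\rangle=\langle D_sx,D_sx-D_sx^*\rangle\ge\tfrac12\|D_sx\|^2-\tfrac12\|D_sx^*\|^2.$$

Taking the inner product of (3.6) with $x-x^*$, where $x=x_{s,t}$, we obtain

$$(1-\rho)\|x-x^*\|^2+\frac{(1-t)\lambda}{2t}\|D_0x\|^2\le\langle f(x^*)-x^*,x-x^*\rangle+\frac{\lambda}{2t}\|D_sx^*\|^2.\tag{3.8}$$

Let $t\to0$, with $s=s(t)$ chosen so that $\|D_sx^*\|^2/t\to0$. By (3.8), the points $x_{s,t}$ are eventually bounded and $D_0x_{s,t}\to0$. Their weak cluster points thus lie in $\Omega$. By (3.7), the upper limit of the right side of (3.8) is at most zero, so $x_{s,t}\to x^*$. The choice $s=0$ proves hierarchical convergence.

Finally, $A_1x^*=0$, and $A_jx^*\in N_{j-1}^\perp=\overline{B_{j-1}(H)}$ for $j\ge2$. If $A_jx^*=B_{j-1}v_j$, then $V_{j-1}^sA_jx^*=s(I-V_{j-1}^s)v_j=O(s)$. The choice $s=t$ is then admissible. $\square$

Combining Theorems 3.1 and 3.2 with Example 1.3 gives the following.

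**Corollary 3.5.** *Let $H$ be separable and infinite dimensional, and let $2\le k<\infty$. Solvable hierarchies of $k$ linear least squares problems, accessed through their gradients, are solved by two limits and by no fewer. In particular, no deterministic iteration using finitely many gradient evaluations per step converges in norm to the solution of every uniquely solvable two-level least squares problem.*
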